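# A Staircase Data-Rate Theorem for Sampled-Data Switched Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many symbols per sample are needed to stabilize a switched linear system whose dwell time is only a few sampling periods. The modes are controllable, the input is held between samples, and the controller learns the mode only at sampling times. For single-input plants of order $n\ge2$ satisfying a generic transversality condition, and for small sampling periods $h$, the answer depends on one number $\rho$, which is explicit for two modes. Let the dwell time be $\tau h$. If $\rho<1$, a bounded alphabet suffices for all $\tau\ge n$. If $\rho>1$, as happens on a nonempty open set of plants, then no controller keeps all trajectories bounded for $\tau\le n$. For each fixed $\tau>n$, the smallest fixed alphabet then has exact order

$$h^{-(n-1)(\lceil 1/(\tau-n)\rceil-1)}\qquad(h\to0).$$

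The exponent is a staircase with infinitely many steps between $\tau=n$ and $\tau=n+1$. The upper bound extends to multi-input plants, with the controllability index in place of $n$. For single-input plants, static gains and a finite-level static quantizer achieve any ultimate bound whenever $\tau>n$.

## 1. Introduction

A controller connected to a switched plant through a digital network lacks two kinds of information. It receives the state with finite precision, and it learns of a switch only at the next sampling time. Without switching, the least data rate for stabilization is determined by the unstable eigenvalues [1], [2]. With switching, it also depends on how long the plant stays in each mode.

If the state and the mode are measured continuously, high-gain feedback stabilizes a plant with controllable modes under any positive dwell time [3]. For sampled and quantized measurements, Liberzon [4] gave sufficient conditions on the data rate and the average dwell time, and Yang and Liberzon [5] extended them to plants with disturbances. Berger and Jungers [6] showed that, under a positive average dwell time, a suitable stabilizing feedback can be replaced by a finite-rate scheme that samples fast enough. They also gave a plant that no finite rate stabilizes under arbitrary switching. Deadbeat and fixed-time stabilization in discrete time, where no switch falls inside a step, are studied in [7], [8]. We know of no matching upper and lower bounds on the data rate in terms of the dwell time and the sampling period.

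Our starting point is the work of Wakaiki and Yamamoto [9] on a loop with a zero-order hold and a finite-level static quantizer. They measure the dwell time in sampling periods and derive a stability condition from the total time of mode mismatch. Their example is certified for 76 periods, and they show that with one period the mismatch can last almost all the time. This suggests two questions. *How few samples per dwell time can any design tolerate, and how fine must the quantizer become near that limit?*

We answer both for small sampling periods $h$ and single-input plants of order $n\ge2$ that have controllable modes, satisfy a transversality condition, and have *handover gain* $\rho>1$. Let the dwell time be $T_d=\tau h$, and let $N^*$ be the least number of symbols per sample. For fixed $\tau$ and $h\to0$, the result is as follows.

| Samples per dwell time | Order of $N^*$ |
|---|---|
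| $\tau\ge n+1$ | $1$ |
| $n+\frac1{j+1}\le\tau<n+\frac1j\quad(j=1,2,\dots)$ | $h^{-(n-1)j}$ |
| $\tau\le n$ | not stabilizable, even without quantization |

The underlying bounds are uniform in $\tau$. They also show that, for fixed small $h$, the least data rate diverges like $1/(T_d-nh)$ as $T_d$ decreases to $nh$. If $\rho<1$, on the other hand, a bounded alphabet suffices for all $\tau\ge n$.

The staircase has the following origin. Steering the state to zero in $n$ steps causes peaking [10] of order $h^{-(n-1)}$, and a switch in the last step leaves the state at that size. To spoil consecutive attempts, the switches must fall later and later within their sampling intervals. Hence at most $\lceil1/(\tau-n)\rceil-1$ attempts in a row can fail. The symbol sent after the last failure must resolve the amplified uncertainty about the switching time. The main task is to prove that, when $\rho>1$, no controller can avoid this cost.

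The remainder of the paper has six sections. Section 2 describes the loop. Section 3 gives the upper bound, and Section 4 determines when it is sharp. Section 5 treats static quantizers. Sections 6 and 7 contain examples and concluding remarks.

**Notation.** We use the Euclidean norm and the induced matrix norm. Inequalities between vectors are componentwise. The positive constants $C$ and $c$, and those implied by $O(\cdot)$, depend only on the plant matrices. They may change from line to line, whereas numbered constants are fixed. Statements involving $h$ are made for $0<h\le h_0$, where $h_0\le1/2$ also depends only on the plant matrices.

## 2. Sampled-Data Switched Systems with a Finite Alphabet

### 2.1 Switched systems

The plant is

$$\dot x=A_\sigma x+B_\sigma u,\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^m. \tag{1}$$

The switching signal $\sigma$ is right-continuous and piecewise constant, with values in a finite set $\mathcal P$ of at least two modes. We call $\sigma$ *admissible* if consecutive switches are at least $T_d=\tau h$ apart. The ratio $\tau>0$ need not be an integer.

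**Assumption 2.1.** Every pair $(A_p,B_p)$ is controllable.

Let $\nu$ be the least integer such that $[B_p\ \cdots\ A_p^{\nu-1}B_p]$ has rank $n$ for all $p$. If $m=1$, then $\nu=n$.

### 2.2 Coder-controllers

Write $x_k:=x(kh)$ and $p_k:=\sigma(kh)$. The input takes a constant value $u_k$ on $[kh,(k+1)h)$. A *coder-controller with $N$ symbols* consists of arbitrary maps

$$s_k=\gamma_k(x_0,\dots,x_k,p_0,\dots,p_k)\in\{1,\dots,N\},\qquad u_k=\kappa_k(s_0,\dots,s_k,p_0,\dots,p_k).$$

An *unquantized controller* computes $u_k$ directly from $x_0,\dots,x_k,p_0,\dots,p_k$.

**Definition 2.2.** A coder-controller is *stabilizing* if there are $M,\lambda>0$ such that $\|x(t)\|\le Me^{-\lambda t}$ for all $t\ge0$, all admissible $\sigma$, and all $\|x_0\|\le1$. We denote by $N^*=N^*(\tau,h)$ the least $N$ for which one exists, with $N^*=\infty$ if there is none. The corresponding data rate is

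$$\mathcal R^*:=\frac{\log_2N^*+\log_2|\mathcal P|}{h}.$$

For $\tau>\nu$, set

$$\alpha:=\tau-\nu,\qquad J:=\lceil1/\alpha\rceil-1,\qquad b:=h^{-(\nu-1)}.$$

Thus $J$ is the largest integer with $J\alpha<1$. Our bounds are expressed through

$$\Pi_j:=\prod_{i=1}^{j}\bigl(1+(1-i\alpha)b\bigr)\quad(0\le j\le J),\qquad \Pi:=\Pi_J,$$

where an empty product equals one.

**Remark 2.3.** **(1)** The alphabet has the same size at every sample, as in [4], [9]. Variable-length codes are not considered.

**(2)** The zero-order hold is the one used in [9]. The controllers of [4]–[6] vary the input between samples, and our lower bounds do not apply to them.

**(3)** The lower bounds exclude even boundedness of trajectories. They therefore apply also to ultimate boundedness, the objective in [9].

## 3. Upper Bound on the Number of Symbols

### 3.1 Switching between sampling times

Define

$$F_p:=e^{hA_p},\qquad G_p:=\int_0^he^{sA_p}B_p\,ds,\qquad \bar A_p:=\frac{F_p-I}{h},\qquad \bar B_p:=\frac{G_p}{h}.$$

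Then $\bar A_p=A_p+O(h)$ and $\bar B_p=B_p+O(h)$.

For $\theta\in[0,1]$, let $X_{pq}(\theta;x,u)$ be the state reached from $x$ under the constant input $u$, when mode $p$ acts for time $\theta h$ and then mode $q$ for time $(1-\theta)h$. In particular, $X_{pq}(1;x,u)=F_px+G_pu$. We first measure the dependence on the switching time.

**Lemma 3.1.** For either choice $z=x$ or $z=F_px+G_pu$,

$$\partial_\theta X_{pq}(\theta;x,u)=h(B_p-B_q)u+O\bigl(h\|z\|+h^2\|u\|\bigr).$$

*Proof.* Let $y$ be the state at the switch. Differentiating the variation-of-constants formula gives

$$\partial_\theta X_{pq}=he^{(1-\theta)hA_q}\bigl[(A_p-A_q)y+(B_p-B_q)u\bigr].$$

Solving the equation of mode $p$ forward or backward from $z$ gives $\|y\|\le C(\|z\|+h\|u\|)$. ∎

A *plan* for a state $z$ in mode $p$ is a finite input sequence that steers $z$ to zero if no switch occurs.

**Lemma 3.2.** Under Assumption 2.1, every state $z$ has, in every mode,

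- a *fast plan* of $\nu$ steps with $h\|u_i\|\le Cb\|z\|$;
- a *slow plan* of $\lceil1/h\rceil$ steps whose inputs and states are bounded by $C\|z\|$.

*Proof.* We omit the index $p$. For small $h$, the matrix $[\bar B\ \cdots\ \bar A^{\nu-1}\bar B]$ has a uniformly bounded right inverse. Hence

$$-F^\nu z=\sum_{i<\nu}\bar A^i\bar Bv_i=\sum_{i<\nu}h^{-i-1}(F-I)^iGv_i,\qquad\|v_i\|\le C\|z\|.$$

Expanding $(F-I)^i$ writes the sum as $\sum_{i<\nu}F^iGu_{\nu-1-i}$ with $\|u_i\|\le Ch^{-\nu}\|z\|$. This is the fast plan.

Next let $M:=\lceil1/h\rceil$ and $W:=h\sum_{i<M}F^i\bar B(F^i\bar B)^\top$. As $h\to0$, the matrix $W$ tends to the positive definite controllability Gramian on $[0,1]$. The inputs $u_{M-1-i}:=-(F^i\bar B)^\top W^{-1}F^Mz$ form the slow plan. ∎

We say that a switch at time $(k-1+\theta)h$, with $\theta\in(0,1]$, has *phase* $\theta$ and is *detected* at sample $k$. The next lemma limits the number of consecutive fast plans that can be interrupted.

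**Lemma 3.3.** Let $\tau>\nu$, and let $t_0<\dots<t_j$ be consecutive switches of an admissible signal. Suppose that each of $t_1,\dots,t_j$ is detected at most $\nu$ samples after its predecessor. Then each is detected exactly $\nu$ samples after its predecessor, the phase of $t_j$ exceeds $j\alpha$, and $j\le J$.

*Proof.* The detection times $k_i$ and phases $\theta_i$ satisfy

$$(k_i-k_{i-1})+(\theta_i-\theta_{i-1})\ge\tau,\qquad\theta_i-\theta_{i-1}<1. \tag{2}$$

Hence $k_i-k_{i-1}=\nu$ and $\theta_i\ge\theta_{i-1}+\alpha$. It follows that $j\alpha<\theta_j\le1$. ∎

### 3.2 Stabilization with fast and slow plans

This subsection proves the following bound.

**Theorem 3.4.** Let Assumption 2.1 hold. For all $h\le h_0$ and $\tau>\nu$,

$$N^*(\tau,h)\le C^{J+1}\,\Pi.$$

We first describe the coder. Like that of [4], it propagates a set containing the state and then subdivides it. Here the set is a thin tube around a curve parametrized by the switching time.

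Time is divided into *stages*. When a stage starts at sample $k$, both ends of the channel know $\hat x$ and $E$ with $\|x_k-\hat x\|\le E$. Initially $\hat x=0$ and $E=1$. The controller applies a plan for $\hat x$ in mode $p=p_k$. All plans used below last at most $C$ time units.

If a switch is detected at a sample $k'>k$ no later than the end of the plan, the stage ends at $k'$ and is called *interrupted*. Otherwise it ends at the final sample $k'$ of the plan and is called *completed*. Primes denote the data of the next stage.

For an interrupted stage, let $\bar x_{k'-1}$ be the planned state at sample $k'-1$, let $q:=p_{k'}$, and define

$$\zeta(\theta):=X_{pq}(\theta;\bar x_{k'-1},u_{k'-1}).$$

Let $\Theta\subset[0,1]$ be an interval known by both ends to contain the phase of the switch, and let $\Lambda$ be the length of the curve $\zeta$ over $\Theta$. For a completed stage, set $\zeta\equiv0$ and $\Lambda=0$.

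**Lemma 3.5.** Let $L\in\mathbb N$ and $\delta\in(0,1]$. One symbol from an alphabet of size at most $L(3/\delta)^n$, sent at sample $k'$, provides $\hat x'$ and $E'$ such that $\|x_{k'}-\hat x'\|\le E'$ and

$$E'=\delta\,(C_1E+\Lambda/L),\qquad\|\hat x'-\zeta(\theta)\|\le C_1E+E', \tag{3}$$

where $\theta$ is the true phase.

*Proof.* The difference of two solutions of (1) with the same input and switching signal obeys $\dot e=A_\sigma e$. Hence $\|x_{k'}-\zeta(\theta)\|\le C_1E$. Dividing the curve into $L$ arcs of equal length, we see that $x_{k'}$ lies in one of $L$ known balls of radius $C_1E+\Lambda/L$. Each is covered by at most $(3/\delta)^n$ balls of radius $E'$. The coder names a small ball containing $x_{k'}$, and $\hat x'$ is its center. ∎

*Proof of Theorem 3.4.* Use the fast plan in every stage that follows an interrupted one, and the slow plan in all other stages. Take $L:=\lceil\Pi\rceil$.

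The *level* $j$ of a stage is the number of consecutive interrupted fast stages immediately before it. Slow stages have level zero, and Lemma 3.3 gives $j\le J$ for all stages. Define

$$Z:=\|\hat x\|/\Pi_j+E.$$

Suppose that a fast stage of level $j$ is interrupted. By Lemma 3.3, the switch falls in the last step of the plan, so $\zeta(1)=0$, and we may take $\Theta=[(j+1)\alpha,1]$. Lemma 3.1 with $z=0$ and Lemma 3.2 give

$$\|\zeta(\theta)\|\le\Lambda\le C\bigl(1-(j+1)\alpha\bigr)b\,\|\hat x\|\le C\,\Pi_{j+1}Z.$$

For an interrupted slow stage we take $\Theta=[0,1]$ and obtain $\|\zeta(\theta)\|+\Lambda\le C\|\hat x\|\le CZ$. Thus $\|\zeta(\theta)\|+\Lambda\le C\,\Pi_{j'}Z$ for every stage.

Since $1\le\Pi_{j'}\le L$, it follows from (3) that

$$E'\le C_2\delta Z,\qquad Z'\le C_2Z,$$

and that $Z'\le C_2E$ if the stage is completed. Here $C_2\ge1$ does not depend on $\delta$.

Now number the stages. Since levels do not exceed $J$, some stage $l$ among $i+1,\dots,i+J+2$ is completed. Then $Z_{l+1}\le C_2E_l\le C_2^2\delta Z_{l-1}$, and hence

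$$Z_{i+J+3}\le C_2^{J+3}\delta\,Z_i.$$

With $\delta:=\frac12C_2^{-(J+3)}$, the sequence $Z_i$ decays geometrically, uniformly in $\sigma$ and $x_0$. Each stage has bounded duration, and $\|x(t)\|\le Cb\,\Pi Z$ during it. The scheme is therefore stabilizing. It uses at most $\lceil\Pi\rceil(6C_2^{J+3})^n\le C^{J+1}\Pi$ symbols. ∎

## 4. Sharpness for Single-Input Plants

### 4.1 Handover gain

From now on, $m=1$ and $n\ge2$. Define the row vector $c_p$ by

$$c_pA_p^iB_p=0\quad(0\le i\le n-2),\qquad c_pA_p^{n-1}B_p=1. \tag{4}$$

Then $y=c_px$ is the flat output of mode $p$. Its derivatives $y^{(i)}=c_pA_p^ix$, $0\le i<n$, are coordinates on the state space, and $y^{(n)}$ can be assigned freely through the input.

For $q\ne p$, there is a unique polynomial $\pi_{pq}$ of degree at most $n-1$ with $c_q=c_p\pi_{pq}(A_p)$. Along every trajectory of mode $p$,

$$c_qx=\pi_{pq}(d/dt)\,y. \tag{5}$$

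The coefficient of $s^{n-1}$ in $\pi_{pq}(s)$ is $c_qB_p$. The following transversality condition holds on an open dense set of plants.

**Assumption 4.1.** $c_qB_p\ne0$ whenever $p\ne q$.

Define $\tilde c_p$ by (4) with $(\bar A_p,\bar B_p)$ in place of $(A_p,B_p)$, and set $d_p:=\tilde c_pF_p^{n-1}$. Each of $\tilde c_p$, $d_p$, and $d_pF_p$ equals $c_p+O(h)$. Expanding the powers and the inverse of $F_p=I+h\bar A_p$ gives

$$\tilde c_pF_p^iG_p=0\quad(0\le i\le n-2),\qquad\tilde c_pF_p^{n-1}G_p=h^n,\qquad\tilde c_pF_p^{-1}G_p=O(h^n). \tag{6}$$

Consequently, as long as the mode remains $p$ after sample $k$,

$$\tilde c_px_{k+n-1}=d_px_k,\qquad\tilde c_px_{k+n}=d_pF_px_k+h^nu_k. \tag{7}$$

If $\tau\ge n$, the first $n-1$ steps after a detection are free of switches. In those steps the controller can assign every coordinate except the flat output. It must then reduce that output while the plant may switch at any moment. This motivates the next definition.

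**Definition 4.2.** Let $\mathcal T_p$ be the set of bounded trajectories $\xi$ of mode $p$ on $[0,\infty)$, with piecewise continuous input, such that $c_p\xi(0)=1$. For $w\in[0,\infty)^{\mathcal P}$, set

$$\Gamma_p(w):=\inf_{\xi\in\mathcal T_p}\ \sup_{t\ge0}\ \max_{q\ne p}\ w_q|c_q\xi(t)|.$$

The *handover gain* of the plant is

$$\rho:=\inf_{w>0}\ \max_{p\in\mathcal P}\ \Gamma_p(w)/w_p.$$

The gain involves neither $h$ nor $\tau$. For two modes it has a closed form.

**Proposition 4.3.** **(a)** Let $\mathcal P=\{1,2\}$, and let Assumptions 2.1 and 4.1 hold. Then $\rho=\sqrt{g_{12}g_{21}}$, where $g_{pq}=0$ if $\pi_{pq}$ has a root with nonpositive real part. Otherwise $1/g_{pq}$ is the $L^1$ norm of the impulse response of $1/\pi_{pq}(-s)$. If all roots are real and positive, then $g_{pq}=|\pi_{pq}(0)|$.

**(b)** For every $n\ge2$ and $|\mathcal P|\ge2$, a nonempty open set of plants satisfies both assumptions and $\rho>1$.

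*Proof.* See Appendix A.1. ∎

We also need a Collatz–Wielandt property, which follows from a standard perturbation argument of nonlinear Perron–Frobenius theory [11].

**Lemma 4.4.** There is a nonzero $w\ge0$ such that $\Gamma_p(w)\ge\rho w_p$ for all $p$.

*Proof.* See Appendix A.2. ∎

### 4.2 Lower bound in the case $\rho>1$

The aim of this subsection is the following converse to Theorem 3.4.

**Theorem 4.5.** Let $m=1$ and $n\ge2$, let Assumptions 2.1 and 4.1 hold, and suppose that $\rho>1$. There is $c_0\in(0,1]$, depending only on the plant, with the following property for all $h\le h_0$. Suppose that either

**(a)** $\tau\le n$ and the controller is arbitrary, possibly unquantized; or

**(b)** $\tau>n$ and the coder-controller has

$$N<\prod_{j=1}^J\max\{1,\ c_0(1-j\alpha)b\}$$

symbols.

Then for every $x_0\ne0$, some admissible switching signal makes the trajectory unbounded.

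Fix $w$ as in Lemma 4.4, let $\mathcal P_0:=\{p:w_p>0\}$, and fix $1<\rho_2<\rho_1<\rho$. Since $\Gamma_p(w)>0$ for $p\in\mathcal P_0$, the set $\mathcal P_0$ has at least two elements.

The first lemma describes what the switching signal gains by waiting for a favorable sample and switching just after it.

**Lemma 4.6.** There are $c_1>0$ and $\varepsilon_0\in(0,1)$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $p\in\mathcal P_0$, and let $x$ be a bounded trajectory of mode $p$ with held inputs $u_k$. Then there are $l\ge0$ and $q\in\mathcal P_0\setminus\{p\}$ such that

$$w_q\bigl|d_qX_{pq}(\varepsilon;x_l,u_l)\bigr|\ \ge\ U_p(x_0),$$

where

$$U_p(z):=\max\{\rho_1w_p|\tilde c_pz|,\ c_1\|z\|\}.$$

*Proof.* Put

$$S:=\sup_t\|x(t)\|,\qquad H:=\sup_t\max_{q\ne p}w_q|c_qx(t)|.$$

We may assume $S>0$. If $c_px(t)\ne0$, then $x(t+\cdot)/c_px(t)$ belongs to $\mathcal T_p$. Lemma 4.4 therefore gives

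$$\rho\,w_p|c_px(t)|\le H\qquad(t\ge0). \tag{8}$$

We claim that $S\le CH$. Take any $q\in\mathcal P_0\setminus\{p\}$, and let $y=c_px$ and $f=c_qx$. Both are bounded by $CH$. By (5) and Assumption 4.1, the vector $\eta=(y,\dots,y^{(n-2)})$ is the state of a fixed observable linear system with input $f$ and output $y$. Hence

$$\|\eta(t)\|\le C\sup_{[t,t+1]}(|y|+|f|)\le CH.$$

Equation (5) then bounds $y^{(n-1)}$ as well, which proves the claim.

Integrating (1) gives $x((k+\theta)h)=x_k+\theta hB_pu_k+O(hS)$ for $\theta\in[0,1]$. Thus $h|u_k|\le CS$ and

$$x((k+\theta)h)=(1-\theta)x_k+\theta x_{k+1}+O(hS).$$

By convexity and the claim, there are $l$ and $q\in\mathcal P_0\setminus\{p\}$ with $w_q|c_qx_l|\ge(1-Ch)H$. Moreover,

$$X_{pq}(\varepsilon;x_l,u_l)=x_l+\varepsilon hB_pu_l+(1-\varepsilon)hB_qu_l+O(hS).$$

Since $c_qB_q=0$ and $d_q=c_q+O(h)$, we obtain

$$w_q|d_qX_{pq}(\varepsilon;x_l,u_l)|\ge\bigl(1-C(h+\varepsilon)\bigr)H.$$

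On the other hand, $\|x_0\|\le CH$, and (8) gives $w_p|\tilde c_px_0|\le(1/\rho+Ch)H$. Because $\rho_1<\rho$, the assertion holds for sufficiently small $h_0$, $\varepsilon_0$, and $c_1$. ∎

To prevent this gain, the controller must reduce the flat output by a fixed fraction in one step. The second lemma shows that doing so makes the next state very sensitive to the phase of a switch.

**Lemma 4.7.** There are $c_2,C_3>0$ with the following property. Let $p,q\in\mathcal P_0$ be distinct, let $v:=w_p|\tilde c_px|$, and suppose that

$$U_p(F_px+G_pu)<\rho_2v. \tag{9}$$

Then, for either choice $d=d_q$ or $d=d_qF_q$, the function $\phi(\theta):=w_q\,d\,X_{pq}(\theta;x,u)$ satisfies

$$|\phi(1)|\le C_3v,\qquad|\phi'(\theta)|\ge c_2\,b\,v\quad(0\le\theta\le1).$$

*Proof.* Let $z:=F_px+G_pu$. By (9), we have $\|z\|\le Cv$ and $w_p|\tilde c_pz|\le(\rho_2/\rho_1)v$. The first of these bounds $\phi(1)$.

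Since $x=F_p^{-1}z-F_p^{-1}G_pu$, the last estimate in (6) gives

$$v\le(\rho_2/\rho_1+Ch)\,v+Ch^n|u|.$$

Hence $h|u|\ge cbv$ for small $h$, and in particular $\|z\|\le Ch|u|$. Lemma 3.1 and $c_qB_q=0$ now yield

$$\phi'(\theta)=w_q\,hu\,\bigl(c_qB_p+O(h)\bigr).$$

The conclusion follows from Assumption 4.1. ∎

*Proof of Theorem 4.5.* Fix the controller and $x_0\ne0$, and choose $\sigma(0)\in\mathcal P_0$. We construct $\sigma$ on successively longer intervals, using only modes in $\mathcal P_0$. Call $w_{p_k}|\tilde c_{p_k}x_k|$ the *value* at sample $k$. It suffices to make the values unbounded.

The *waiting move from sample $k$* is defined as follows. Consider the closed-loop trajectory obtained if the mode stays equal to $p=p_k$ forever. If it is unbounded, we use this signal and stop. Otherwise we apply Lemma 4.6 from sample $k$ to obtain $l\ge k$ and $q$. We switch to $q$ at time $(l+\varepsilon)h$ and keep that mode through sample $l+n$. By causality, the switch does not change $x_l$ or $u_l$. By (7), the value at $l+n$ is at least $U_p(x_k)$.

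**(a)** Take $\varepsilon=\varepsilon_0$. Make the waiting move from sample $0$, and repeat it from the sample at which each move ends. Consecutive switches are at least $nh\ge T_d$ apart. The first move produces a value of at least $c_1\|x_0\|>0$, and each later move multiplies the value by at least $\rho_1$.

**(b)** Set

$$\varepsilon:=\min\Bigl\{\varepsilon_0,\frac{1-J\alpha}{2}\Bigr\},\qquad c_0:=\min\Bigl\{1,\frac{c_2}{2C_3+4}\Bigr\},$$

and, for $1\le j\le J$,

$$\theta_j:=\varepsilon+j\alpha,\qquad\lambda_j:=c_0(1-j\alpha)b.$$

Then $1-\theta_j\ge(1-j\alpha)/2>0$, so that

$$c_2b\,(1-\theta_j)\ge(C_3+2)\lambda_j. \tag{10}$$

The numbers $\lambda_j$ decrease with $j$. Let $j^*$ be the largest $j\le J$ with $\lambda_j\ge1$. By the hypothesis on $N$, this index exists and $N<\lambda_1\cdots\lambda_{j^*}$.

A *position of rank $j$* is a sample $k$, with $\sigma$ defined on $[0,kh]$, such that the dwell time permits the next switch at any time from $(k+\theta_j)h$ on. Since $l+\varepsilon+\tau=l+n+\theta_1$, a waiting move ends in a position of rank 1. We begin with the waiting move from sample $0$, which gives such a position with positive value.

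Consider a position $k$ of rank $j\le j^*$, with mode $p$ and value $v>0$. The input $u_k$ is already determined. There are three cases.

*Case 1: (9) fails for $(x_k,u_k)$.* Keep the mode through sample $k+1$ and make the waiting move from there. This is admissible because $\theta_j<1$. We reach rank 1 with value at least $\rho_2v$.

*Case 2: (9) holds and $j<j^*$.* Switch to any $q\in\mathcal P_0\setminus\{p\}$ at time $(k+\theta_j)h$, and keep that mode through sample $k+n$. This sample has rank $j+1$, because $k+\theta_j+\tau=k+n+\theta_{j+1}$. By (7), its value is $|\phi(\theta_j)|$ with $d=d_q$. The continuous function $\phi'$ has constant sign, so Lemma 4.7 and (10) give

$$|\phi(\theta_j)|\ge(C_3+2)\lambda_jv-C_3v\ge\lambda_jv.$$

*Case 3: (9) holds and $j=j^*$.* Fix $q\in\mathcal P_0\setminus\{p\}$. We switch to $q$ at a time $(k+\theta)h$, with $\theta\in[\theta_j,1]$ to be chosen, and keep that mode through sample $k+n+1$. This sample has rank 1, because $k+\theta+\tau\le k+n+1+\theta_1$. By (7), its value is

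$$\bigl|\phi(\theta)+w_qh^nu_{k+1}\bigr|,\qquad\text{with } d=d_qF_q.$$

The symbols $s_0,\dots,s_k$ and the modes $p_0,\dots,p_{k+1}$ do not depend on $\theta$. Hence $u_{k+1}$ depends on $\theta$ only through $s_{k+1}$, and it takes at most $N$ values.

By Lemma 4.7 and (10), the set $\phi([\theta_j,1])$ is a closed interval of length at least $2\lambda_jv$. It cannot be covered by $N$ open intervals of radius $\lambda_jv/N$. We can therefore choose $\theta$ so that the new value is at least $\lambda_jv/N$.

Starting from rank 1, the construction returns to rank 1 after at most $j^*$ moves. Each return multiplies the value by at least

$$\min\{\rho_2,\ \lambda_1\cdots\lambda_{j^*}/N\}>1.$$

The resulting signal is admissible, and its trajectory is unbounded. ∎

Theorems 3.4 and 4.5 together give the main result.

**Theorem 4.8.** Let $m=1$ and $n\ge2$, let Assumptions 2.1 and 4.1 hold, and suppose that $\rho>1$. For all $h\le h_0$, we have $N^*=\infty$ if $\tau\le n$, and

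$$C^{-J}\,\Pi\ \le\ N^*(\tau,h)\ \le\ C^{J+1}\,\Pi\qquad\text{if }\tau>n. \tag{11}$$

In particular:

**(a)** For each fixed $\tau>n$, the ratio of $N^*(\tau,h)$ to $h^{-(n-1)(\lceil1/(\tau-n)\rceil-1)}$ stays between two positive constants, depending on $\tau$, as $h\to0$.

**(b)** For $0<\alpha=\tau-n\le1$,

$$\frac{(1-2\alpha)(n-1)\log_2(1/h)-C}{T_d-nh}\ \le\ \mathcal R^*\ \le\ \frac{(n-1)\log_2(1/h)+C}{T_d-nh}.$$

*Proof.* The statement for $\tau\le n$ is Theorem 4.5(a). Since $\max\{1,c_0z\}\ge c_0(1+z)/2$ for $z\ge0$, Theorems 3.4 and 4.5(b) give (11). Part (a) follows because $1-j\alpha>0$ for all $j\le J$.

For (b), note that $\Pi\le(2b)^J$. If $J\ge1$, then $1-j\alpha\ge(J-j)\alpha\ge(J-j)/(J+1)$, so

$$\Pi\ \ge\ \frac{(J-1)!}{(J+1)^{J-1}}\,b^{J-1}\ \ge\ e^{-(J+1)}b^{J-1}.$$

The final bound also holds for $J=0$. Take logarithms in (11), multiply by $\alpha$, and use $1-\alpha\le J\alpha<1$ and $T_d-nh=\alpha h$. ∎

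**Remark 4.9.** **(1)** Case 3 sets finitely many possible inputs against a continuum of switching signals. This idea appears in [6] for arbitrary switching. Under a dwell time it gives a large bound only after the amplification in Case 2.

**(2)** In [9], switches are also excluded from $[0,T_d)$. This convention leaves the bounds on $N^*$ unchanged. Without a switch, only finitely many input sequences can occur before sample $\lceil\tau\rceil$. Hence $x_{\lceil\tau\rceil}\ne0$ for all but finitely many $x_0$, and the construction can start there.

### 4.3 Bounded alphabets in the case $\rho<1$

We next show that the staircase disappears on the other side of $\rho=1$.

**Theorem 4.10.** Let $m=1$ and $n\ge2$, let Assumption 2.1 hold, and suppose that $\rho<1$. Then $N^*(\tau,h)\le C$ for all $h\le h_0$ and all $\tau\ge n$.

The proof uses a sampled version of the trajectories in Definition 4.2.

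**Lemma 4.11.** If $\rho<1$, there are $w>0$ and $\rho_3\in(0,1)$, independent of $h$, with the following property. Every mode $p$ has a sampled trajectory $\xi_{i+1}=F_p\xi_i+G_p\upsilon_i$, $0\le i<M$, such that

$$Mh\le C,\qquad\tilde c_p\xi_0=1,\qquad\xi_M=0,\qquad\|\xi_i\|+|\upsilon_i|\le C,$$

and

$$w_q|d_qX_{pq}(\theta;\xi_i,\upsilon_i)|\le\rho_3w_p\qquad(q\ne p,\ \ 0\le\theta\le1,\ \ 0\le i<M).$$

*Proof.* See Appendix B. ∎

*Proof of Theorem 4.10.* We use the stages of Section 3.2 with $L=1$ and $\Theta=[0,1]$, but replace the fast plan.

By (6) and controllability, the states reachable from $\hat x$ in $n-1$ steps form the hyperplane $\{z:\tilde c_pz=d_p\hat x\}$. The new plan first moves to $(d_p\hat x)\xi_0$ in $n-1$ steps, and then applies the inputs $(d_p\hat x)\upsilon_i$. By (2) with $\tau\ge n$, consecutive detections are at least $n$ samples apart. Hence no switch falls in the first $n-1$ steps.

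Set $Y:=w_p|d_p\hat x|$ for a stage using the new plan, and $Y:=C_4\|\hat x\|$ for a slow stage. If $C_4$ is large enough, Lemmas 3.2 and 4.11 give $w_q|d_q\zeta(\theta)|\le\rho_3Y$ for every interrupted stage. Every stage also satisfies $\|\zeta(\theta)\|+\Lambda\le CY$. It follows from (3) that

$$E'\le C_5\delta(Y+E),\qquad Y'\le\rho_3Y+C_5(E+E').$$

These inequalities bound $(Y',E')$ by a nonnegative matrix times $(Y,E)$. As $\delta\to0$, that matrix tends to

$$\begin{bmatrix}\rho_3&C_5\\0&0\end{bmatrix}.$$

Its spectral radius is thus below one for some $\delta$ depending only on the plant. Then $Y$ and $E$ decay geometrically, and so does $\hat x$, because $\|\hat x'\|\le C(Y+E)$. For fixed $h$, the state during a stage is bounded by a constant multiple of $\|\hat x\|+E$. The scheme is therefore stabilizing, with at most $(3/\delta)^n$ symbols. ∎

## 5. Static Gains and Static Quantizers

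The coders above have memory. We now show that the memoryless loop of [9] also works for every $\tau>n$, provided that its gains and quantizer can be chosen.

**Theorem 5.1.** Let $m=1$ and $n\ge2$, and let Assumption 2.1 hold. Let $h\le h_0$, $\tau>n$, and $R\ge r>0$, and set $K_p:=-h^{-n}\tilde c_pF_p^n$. There is a static quantizer $Q$ with $N$ values, where

$$\log_2N\le n\log_2(R/r)+C(J+1)\log_2(1/h),$$

such that $u_k=K_{p_k}Q(x_k)$ gives $\|x(t)\|\le r$ for all $t\ge n(J+2)h$, all $\|x_0\|\le R$, and all admissible $\sigma$.

*Proof.* By (6), right multiplication by $F_p+G_pK_p$ maps $\tilde c_pF_p^i$ to $\tilde c_pF_p^{i+1}$ for $i\le n-2$, and maps $\tilde c_pF_p^{n-1}$ to zero. These rows form a basis, so $(F_p+G_pK_p)^n=0$.

Let $e_k:=Q(x_k)-x_k$. On $[kh,(k+1)h]$ we can write

$$x(t)=\Phi_k(t)x_k+\Psi_k(t)e_k,\qquad\|\Phi_k(t)\|,\ \|\Psi_k(t)\|\le\beta,$$

where $\beta:=Cb\ge2$.

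Put $M:=n(J+2)$. Any $M$ consecutive intervals $(kh,(k+1)h]$ include $n$ consecutive ones without a switch. Otherwise there would be $J+2$ consecutive switches with detections at most $n$ samples apart, contrary to Lemma 3.3. Hence every product of $M$ consecutive matrices $\Phi_k((k+1)h)$ vanishes.

As long as the errors $e_k$ have norm at most $\Delta$, it follows that

$$\|x(t)\|\le\beta^{M+2}(R+\Delta),\qquad\text{and}\qquad\|x(t)\|\le\beta^{M+2}\Delta\ \text{ if }t\ge Mh.$$

Take $\Delta:=r\beta^{-(M+2)}$. Let $Q$ select a nearest point of a maximal $\Delta$-separated subset, containing zero, of the ball of radius $2\beta^{M+2}R$ about the origin. By induction, the state stays in this ball and $\|e_k\|\le\Delta$ for all $k$. Finally, $N\le(6\beta^{2M+4}R/r)^n$. ∎

Under the hypotheses of Theorem 4.8, fix $R/r$ and $\tau\in(n,n+1)$. By Theorem 4.5, the number of bits used here is then within a constant factor of the least possible as $h\to0$.

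## 6. Numerical Examples

First let

$$A_1=\begin{bmatrix}2&-1\\0&0\end{bmatrix},\quad B_1=\begin{bmatrix}0\\1\end{bmatrix},\qquad A_2=\begin{bmatrix}0&0\\-1&2\end{bmatrix},\quad B_2=\begin{bmatrix}1\\0\end{bmatrix}.$$

Here $c_1=[-1\ \ 0]$, $c_2=[0\ \ {-1}]$, and $\pi_{12}(s)=\pi_{21}(s)=2-s$. Thus $\rho=2$, and Theorem 4.8 gives the following orders as $h\to0$.

| $\tau$ | $3$ | $2.99$ | $2.5$ | $2.49$ | $2.1$ | $2$ |
|---|---|---|---|---|---|---|
| Order of $N^*$ | $1$ | $h^{-1}$ | $h^{-1}$ | $h^{-2}$ | $h^{-9}$ | $\infty$ |

Next take the plant of [9]:

$$A_1=\frac16\begin{bmatrix}1&-2\\-3&2\end{bmatrix},\quad B_1=\frac16\begin{bmatrix}-4\\3\end{bmatrix},\qquad A_2=\begin{bmatrix}1&-5\\1&2\end{bmatrix},\quad B_2=\begin{bmatrix}1\\-1\end{bmatrix}.$$

We find $c_1=\frac67[3\ \ 4]$, $c_2=\frac15[1\ \ 1]$, and

$$\pi_{12}(s)=\frac{11-6s}{180},\qquad\pi_{21}(s)=\frac67(17-s),\qquad\rho^2=\frac{187}{210}<1.$$

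By Theorem 4.10, two samples per dwell time and a bounded alphabet suffice for all sufficiently small $h$.

This plant is close to the dividing line. If the lower right entry of $A_2$ is changed from 2 to 5, then

$$\pi_{12}(s)=\frac{11-6s}{72},\qquad\pi_{21}(s)=\frac67(8-s),\qquad\rho^2=\frac{22}{21}>1,$$

and the table above applies. We have not evaluated $h_0$, so these statements make no claim about the particular sampling period used in [9].

## 7. Concluding Remarks

For transversal single-input plants with controllable modes, under fast sampling, the handover gain separates two behaviors. If $\rho<1$, a bounded alphabet suffices down to $n$ samples per dwell time. If $\rho>1$, more than $n$ samples are necessary, and the smallest alphabet follows a staircase of powers of the sampling period.

We have not settled the case $\rho=1$, or the range $\tau<n$ when $\rho<1$. Other open problems are the exact exponent for memoryless quantizers, a classification of multi-input plants, and the effect of disturbances.

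## Appendix A. Properties of the Handover Gain

### A.1 Proof of Proposition 4.3

**(a)** Define $g_{pq}:=\inf_{\xi\in\mathcal T_p}\sup_t|c_q\xi(t)|$. Then $\Gamma_1(w)=g_{12}w_2$ and $\Gamma_2(w)=g_{21}w_1$. Optimizing over $w_2/w_1$ gives $\rho=\sqrt{g_{12}g_{21}}$.

If $\pi_{pq}(s_0)=0$ and $\operatorname{Re}s_0\le0$, the flat output $y(t)=\operatorname{Re}e^{s_0t}$ defines an element of $\mathcal T_p$ with $c_q\xi\equiv0$. Hence $g_{pq}=0$.

Otherwise let $\psi$ be the impulse response of the stable transfer function $1/\pi_{pq}(-s)$. For bounded continuous $f$, the equation $\pi_{pq}(d/dt)y=f$ has exactly one bounded solution on $[0,\infty)$, namely

$$y(t)=\int_0^\infty\psi(s)f(t+s)\,ds.$$

By (5), every $\xi\in\mathcal T_p$ therefore satisfies $1\le\|\psi\|_{L^1}\sup_t|c_q\xi(t)|$.

Conversely, take smooth compactly supported $f$ with $|f|\le1$ approximating the sign of $\psi$. The formula gives a bounded trajectory with $y(0)$ arbitrarily close to $\|\psi\|_{L^1}$. After normalization, this proves $g_{pq}=1/\|\psi\|_{L^1}$.

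If all roots are real and positive, then $\psi$ is a multiple of a convolution of positive exponentials. It has constant sign, so $\|\psi\|_{L^1}=1/|\pi_{pq}(0)|$.

**(b)** Let $\pi(s):=2(1-s)^{n-1}$. As mode 1, take the system $y^{(n)}=u$ in the coordinates

$$x=\bigl(y,\ \pi(d/dt)y,\ \dot y,\dots,y^{(n-2)}\bigr),$$

where only the first two entries are present if $n=2$. Obtain mode 2 by exchanging the first two coordinates. Then $\pi_{12}=\pi_{21}=\pi$, so both assumptions hold and $\rho=2$.

The polynomials depend continuously on the plant. The $L^1$ norm in (a) is continuous on polynomials of degree $n-1$ with all roots in the open right half-plane. Hence $\rho>1$ in a neighborhood of this plant. Adding modes cannot decrease $\rho$, and generic additional modes preserve both assumptions. ∎

### A.2 Proof of Lemma 4.4

The map $\Gamma=(\Gamma_p)_p$ is monotone and positively homogeneous, and is therefore continuous at strictly positive vectors. Each $\Gamma_p$ is an infimum of continuous functions of $w$, so it is upper semicontinuous on $[0,\infty)^{\mathcal P}$.

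Let $\mathbf 1$ be the vector of ones. For $\eta>0$, consider on the unit simplex the map

$$w\mapsto\frac{\Gamma(w)+\eta\mathbf 1}{\sum_p(\Gamma_p(w)+\eta)}.$$

Since $\Gamma(w)\le\Gamma(\mathbf 1)$, its range lies in a compact convex set of strictly positive vectors in the simplex. Brouwer's theorem, applied on that set, gives $w^\eta>0$ and $\mu_\eta$ with

$$\Gamma(w^\eta)+\eta\mathbf 1=\mu_\eta w^\eta.$$

By the definition of $\rho$, we have $\mu_\eta\ge\rho$. Let $w$ be a limit point of $w^\eta$ as $\eta\to0$. Then $w$ lies in the simplex, and upper semicontinuity gives $\Gamma(w)\ge\rho w$. ∎

## Appendix B. Proof of Lemma 4.11

Since $\rho<1$, there are $w>0$ and, for each $p$, a trajectory $\xi\in\mathcal T_p$ such that

$$\sup_t\max_{q\ne p}w_q|c_q\xi(t)|<w_p. \tag{12}$$

Let $\chi:[0,\infty)\to[0,1]$ be smooth, with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Replace the flat output $y(t)$ of $\xi$ by $\chi(t/T)y(t)$. By the Leibniz rule, the new state is $\chi(t/T)\xi(t)+O(1/T)$, uniformly in $t$. Fix $T$ so large that (12) still holds. We may thus assume that $\xi$ vanishes after time $T$ and has a bounded input.

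Replace that input by its averages over the sampling intervals, and start from $\xi_0:=\xi(0)/(\tilde c_p\xi(0))$. As $h\to0$, the new inputs remain bounded and converge to the original one in $L^1$, and $\xi_0\to\xi(0)$. The new trajectory therefore converges to $\xi$ uniformly on $[0,T+1]$.

In particular, its state at sample $\lceil T/h\rceil$ tends to zero. Append the slow plan for this state. By Lemma 3.2, all appended states and inputs also tend to zero.

The resulting sampled trajectory ends at zero, has bounded duration, and has bounded states and inputs. Thus

$$d_qX_{pq}(\theta;\xi_i,\upsilon_i)=c_q\xi_i+O(h)$$

uniformly in $i$ and $\theta$. Since (12) is strict and $\mathcal P$ is finite, the required inequality holds with a common $\rho_3<1$ for all small $h$. ∎
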